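# The cost of residual safeguards in solving nearly-separable quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Worst-case bounds are established for decomposition methods that solve a nearly-separable quadratic optimization problem (QP) by driving a residual to zero. The methods may use subproblem sensitivities, arbitrary steps, and unlimited memory. However, they accept a trial point only if its residual is at most $C$ times the best accepted so far, and they learn nothing from a rejected point except that it was rejected. For strictly convex QPs of unrestricted dimension whose duals are strongly concave with condition number $\kappa$, every deterministic method of this type needs
$$\Omega\big(\sqrt\kappa+\kappa\,(1+\kappa(C^2-1))^{-1/3}\big)$$
evaluations to halve the residual. This holds for coupling equalities, and for coupling inequalities with the Fischer–Burmeister residual. For equalities, an algorithm that uses no sensitivities attains the bound up to the cube root of a logarithm. The optimal exponent of $\kappa$ is thus $1$ for $C=1$, is $2/3$ for every fixed $C>1$, and is $1/2$ without a safeguard. The lower bounds apply to both the merit function and the filter variants of the semismooth Newton method of Curtis and Raghunathan.

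**Keywords** Quadratic optimization · Dual decomposition · Semismooth Newton methods · Filter methods · Oracle complexity

**Mathematics Subject Classification** 49M15 · 49M27 · 90C20 · 90C33 · 90C60

## 1 Introduction

This paper concerns the number of rounds of subproblem solves required for the problem
$$\min_{x}\ \sum_i\left(\tfrac12x_i^TQ_ix_i+q_i^Tx_i\right)\quad\text{s.t.}\quad\sum_iA_ix_i=b,\qquad x_i\in\mathcal X_i\ \text{ for all } i,\tag{1.1}$$
where $b\in\mathbb R^m$, each $Q_i$ is positive definite, and each $\mathcal X_i$ is a nonempty polyhedron. Given multipliers $\lambda$, subproblem $i$ returns the minimizer $x_i(\lambda)$ of $\frac12x_i^TQ_ix_i+(q_i+A_i^T\lambda)^Tx_i$ over $\mathcal X_i$. The map
$$F(\lambda):=b-\sum_iA_ix_i(\lambda)$$
is the gradient of a convex function $f$, the negative of the dual function, and (1.1) is solved by finding a zero of $F$. We call $\|F(\lambda)\|$ the *residual*.

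If the coupling constraint is $\sum_iA_ix_i\le b$, then one solves $0\le\lambda\perp F(\lambda)\ge0$ instead. The residual is then $\|\Phi(\lambda)\|$, where $\Phi_{[j]}=\phi(\lambda_{[j]},F_{[j]})$ and $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ is the Fischer–Burmeister function.

Newton methods for these systems are usually globalized in one of two ways.

- *Tests on the dual function.* A trial point is judged by the value of $f$, as in [6].
- *Tests on the residual.* A trial point is judged by $F$ or $\Phi$, through a merit function, a nonmonotone rule [8], or a filter [7].

Curtis and Raghunathan [4] take the second route. Their semismooth Newton method (SNM) [4, Algorithm 1] uses the sensitivities $\nabla x_i(\lambda)$, and they prove local superlinear convergence of the underlying Newton iteration. They propose a filter as an alternative to a merit function in order to save evaluations of $F$, but give no global bound for either variant. We ask what bound any method globalized in this manner could achieve.

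### 1.1 Known bounds

Suppose that $F$ is $\mu$-strongly monotone and $L$-Lipschitz with $L/\mu\le\kappa$. For (1.1), the gradient method never increases the residual and halves it in $O(\kappa)$ steps. Accelerated methods improve the dependence to $\sqrt\kappa$ [9, 12], but they evaluate and use $F$ at points that need not pass a residual test. The order $\sqrt\kappa$ is optimal for first-order methods in high dimension [11, 12], and Arjevani and Shamir [1] show that Hessians do not improve it under these assumptions.

Other lower bounds address narrower schemes or different restrictions. Dussault, Frappier, and Gilbert [5] show that the Harker–Pang globalization of the Newton-min method can take as many iterations as there are variables. Cartis, Gould, and Toint [3] construct slow examples for a class of second-order methods on nonconvex functions. Vernimmen and Glineur [15] study the limits of gradient bounds that must hold at every stopping time. The exponent $2/3$ also occurs for ball optimization oracles [2], where the restriction is on distance. We know of no published result that locates the complexity of residual-tested methods between $\sqrt\kappa$ and $\kappa$.

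### 1.2 Our approach

We describe a globalization by one number $C\ge1$, the factor by which an accepted residual may exceed the best one so far (Definition 2.1). Let $\mathcal N(\kappa,C)$ be the least number of evaluations with which a deterministic method of this type can guarantee to halve the residual of (1.1), in every dimension. Put
$$D:=C^2-1\qquad\text{and}\qquad n(\kappa,C):=\frac{\kappa}{(1+\kappa D)^{1/3}}.$$
We prove that, for an absolute constant $c$,
$$\max\left\{\frac{\sqrt\kappa}{12},\frac{n(\kappa,C)}{64}\right\}<\mathcal N(\kappa,C)\le c\left(\sqrt\kappa+n(\kappa,C)\log^{1/3}(2+\kappa D)\right).\tag{1.2}$$
Three cases are of particular interest.

| Permitted growth | Example | $\mathcal N(\kappa,C)$ |
|---|---|---|
| $C=1$ | merit function | $\Theta(\kappa)$ |
| fixed $C>1$ | filter with a fixed margin | $\kappa^{2/3}$, up to a factor $O(\log^{1/3}\kappa)$ |
| $C\ge\kappa^{1/4}\log^{1/2}\kappa$ | no safeguard | $\Theta(\sqrt\kappa)$ |

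Thus, under a merit function, sensitivities and memory improve on the gradient method by at most a constant factor in the worst case. The rate $O(\sqrt\kappa)$ is possible only if $C=\Omega(\kappa^{1/4})$. The loss is caused by the safeguard, since the undamped Newton iteration solves the equality-coupled instances behind the term $n(\kappa,C)$ in two steps.

Those instances are built by placing changes of active set in the method's way. Every long step is then either rejected or uses up part of the residual that the method is permitted to carry. The upper bound comes from a line search along an aggregated gradient, in which every interrupted search is paid for by the decrease of a potential.

### 1.3 Notation

Norms are Euclidean unless indicated. We write $x_{[j]}$ for the $j$th component of $x$, $\mathbf 1$ for the vector of ones, and $a_+$ for $\max\{a,0\}$. Throughout, $\kappa\ge2$ and the initial residual is positive.

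### 1.4 Organization

Section 2 defines the class of methods and the QPs used against it. Section 3 proves the lower bounds, including one for randomized methods on problems with scalar subproblems. Section 4 proves the upper bound, and Sect. 5 concludes. An estimate for the Fischer–Burmeister residual is given in the Appendix.

## 2 Safeguarded methods and a family of QPs

**Definition 2.1** (Safeguarded method) A *$C$-safeguarded method* is given $\{A_i\}$, $b$, $\mu$, $L$, and a starting point $\lambda^0$, which counts as accepted. Let $r_k$ be the least residual of an accepted point among $\lambda^0,\dots,\lambda^k$. Trial $k\ge1$ consists of a point $\lambda^k$ and a tolerance $\omega_k\in[0,Cr_{k-1}]$, both depending arbitrarily on the information received so far. The trial is *accepted* if the residual at $\lambda^k$ is at most $\omega_k$.

- At an accepted point, the method receives the germs of $f$ and of all $x_i(\cdot)$, and hence their values and all generalized derivatives.
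- At a rejected point, it learns only that the point was rejected.

Each trial counts as one evaluation, and the residual is *halved* once $r_k\le r_0/2$.

The subproblem data are private, as in the electricity market application of [4]. The definition does not cover methods that build steps from $F$ at points of arbitrarily large residual.

We first verify that it covers SNM. We assume that SNM selects its generalized Jacobian by a deterministic rule from the germs at the current iterate.

**Lemma 2.1** *With its merit function, SNM is $1$-safeguarded. With its filter and margin $\gamma\in(0,1)$, it can be run as a $(1+1/\gamma)$-safeguarded method whose accepted points include all of its iterates.*

*Proof* The steps of SNM are determined by $F$ and its generalized Jacobian at the current iterate, and backtracking uses only the outcome of the test. The merit test [4, (3.4)] is a tolerance below the current residual, which proves the first claim.

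For the filter, let $\theta(\lambda)$ be the vector of norms of the blocks of $\Phi(\lambda)$, so that $\|\theta\|=\|\Phi\|$. A point passes the test [4, (3.7)] if every filter entry $\theta'$ has an index $i$ with $\theta_{[i]}(\lambda)\le\theta'_{[i]}-\gamma\|\Phi(\lambda)\|$. Let $\nu$ be the least value of $\|\theta'\|_\infty$ over the filter. A point that passes satisfies $\gamma\|\Phi(\lambda)\|\le\nu$. Moreover, $\nu$ never increases, because entries are deleted only when dominated.

Every earlier trial point $\lambda'$ satisfies $\nu\le(1+\gamma)\|\Phi(\lambda')\|$. This is clear if it entered the filter. Otherwise, some entry satisfied $\theta'<\theta(\lambda')+\gamma\|\Phi(\lambda')\|\mathbf 1$ componentwise. Hence trial $k$ can pass only if its residual is at most $(1+1/\gamma)r_{k-1}$. One may therefore submit each trial with this tolerance and apply the filter test when the trial is accepted. □

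A rule that keeps its iterates in the initial level set of the residual, such as that of [8], is similarly $2$-safeguarded until the residual has been halved.

All of our instances have the form
$$f(\lambda)=\frac\mu2\|\lambda\|^2-v^T\lambda+\frac12\sum_{j=1}^J(a_j^T\lambda-\tau_j)_+^2,\qquad F(\lambda)=\mu\lambda-v+\sum_{j=1}^J(a_j^T\lambda-\tau_j)_+\,a_j,\tag{2.1}$$
with linearly independent $a_j$ and with $\lambda^0=0$. We call each pair $(a_j,\tau_j)$ a *wall*.

**Lemma 2.2** *Let $L\ge\mu+\max\{1,\|\sum_ja_ja_j^T\|\}$, and let a finite set of points be given. There is an instance of (1.1) with $A_1=A_2=I$ and $b=-v$ whose map $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and for which the following hold near each given point: (2.1) is valid, $x_1(\lambda)=-\mu\lambda$, and $x_2(\lambda)=-\sum_j(a_j^T\lambda-\tau_j)_+a_j$.*

*Proof* Append to the $a_j$ an orthonormal basis of their orthogonal complement, with thresholds so large that the new terms vanish near the given points. Let $U=[a_1\cdots a_m]$ and $\tau=(\tau_1,\dots,\tau_m)$.

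Let $x_1$ be unconstrained with objective $\|x_1\|^2/(2\mu)$. With $y=-U^{-1}x_2$, let $x_2$ have the objective $\frac12\|y\|^2+\tau^Ty$ and the constraints $y\ge0$. The second subproblem is solved by $y=(U^T\lambda-\tau)_+$, which gives the stated formulas. Every Jacobian of $F$ lies between $\mu I$ and $\mu I+UU^T\preceq LI$. □

We always include the trial points and the zero $\lambda^*$ of (2.1) among the given points.

To obtain an instance with coupling inequalities, replace "$=$" by "$\le$" and subtract $\Lambda\mathbf 1$ from $q_1$ and $q_2$, where $\Lambda>\|v\|/\mu$. We write the multipliers as $\Lambda\mathbf 1+\lambda$ and again start at $\lambda=0$. The formula for $F$ is then unchanged, and $\lambda^*$ is still the solution.

Let $R(\lambda)$ denote the squared residual for either type of coupling. By Lemma A.1, for any $B>0$ one can fix $\Lambda$, independently of the walls, so that
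$$\big|R(\lambda)-\|F(\lambda)\|^2\big|\le\tfrac1{100}\quad\text{whenever}\quad\min\{R(\lambda),\|F(\lambda)\|^2\}\le B.\tag{2.2}$$
This allows us to treat both types together.

## 3 Lower bounds for safeguarded methods

### 3.1 Deterministic methods

We construct the instance while the method runs, following the resisting oracle technique of Nemirovski and Yudin [11]. Fix a finite $C$ and an integer $N\ge1$, and set
$$m=2N+1,\qquad K=4N,\qquad\mu=\frac1{\kappa-1},\qquad L=1+\mu.$$
Choose $v$ with $\|v\|^2=K$. Take $B=C^2(K+1)$ in (2.2), so that $\omega_k^2\le B$ for all $k$.

We begin with no walls. The normals $a_j$ will be orthonormal, with $a_j^Tv=1$. When $j$ walls are present, let $v_j:=v-a_1-\dots-a_j$. This vector is orthogonal to $a_1,\dots,a_j$, and $\|v_j\|^2=v_j^Tv=K-j$. A trial point $\lambda^k$ submitted at that time is assigned the *level*
$$s_k:=v_j^T\lambda^k/(K-j),$$
and we set $s_0:=0$. The normal of the next wall, if one is added, is
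$$a_{j+1}=\frac{v_j}{K-j}+\Big(1-\frac1{K-j}\Big)^{1/2}w,\tag{3.1}$$
where $w$ is a unit vector orthogonal to $v,a_1,\dots,a_j$ and to all trial points submitted so far. At most one wall is added per trial, so such a $w$ exists.

**Lemma 3.1** *The choice (3.1) keeps the normals orthonormal with $a_{j+1}^Tv=1$, and it preserves the identity $v_j^T\lambda^l=(K-j)s_l$ for all submitted points. If the new wall has threshold $\tau\ge0$, then for each submitted point $\lambda^l$ the following hold.*

(i) *If $s_l\le\tau$, then $F(\lambda^l)$ is unchanged. If $s_l<\tau$, then the germs at $\lambda^l$ are also unchanged.*

(ii) *If $s_l=\tau+3+h$ with $h\ge0$, and $R_{\rm new}(\lambda^l)\le B$, then $R_{\rm old}(\lambda^l)\le R_{\rm new}(\lambda^l)-h^2$.*

*Proof* From (3.1), $a_{j+1}$ is a unit vector orthogonal to $a_1,\dots,a_j$, with $a_{j+1}^Tv=1$ and $a_{j+1}^T\lambda^l=s_l$. This proves the first assertion and (i).

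For (ii), let $d=3+h$. Since $a_{j+1}^TF_{\rm old}(\lambda^l)=\mu s_l-1\ge-1$, we have
$$\|F_{\rm new}(\lambda^l)\|^2-\|F_{\rm old}(\lambda^l)\|^2\ge d^2-2d\ge h^2+3.$$
By (2.2), $\|F_{\rm old}(\lambda^l)\|^2\le R_{\rm new}(\lambda^l)-h^2-2\le B$. A second application of (2.2) gives the claim. □

We now specify the reply to trial $k$. Let $S_{k-1}$ be the largest level of an accepted point among $\lambda^0,\dots,\lambda^{k-1}$. Let $\bar\tau_k$ be the least $\tau\ge S_{k-1}+1$ for which none of $s_1,\dots,s_k$ lies in the open interval $(\tau,\tau+3)$. Then either $s_k\le\bar\tau_k$ or $s_k\ge\bar\tau_k+3$.

- **(a)** If $s_k\le\bar\tau_k$, reply according to the current walls.
- **(b)** If $s_k\ge\bar\tau_k+3$ and a new wall with threshold $\bar\tau_k$ would give $R(\lambda^k)>\omega_k^2$, add this wall and reject the trial.
- **(c)** Otherwise, add no wall and accept the trial, replying according to the current walls.

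Put $h_k:=s_k-\bar\tau_k-3$ in case (c), and $h_k:=0$ in the other cases. In case (c), Lemma 3.1(ii) applied to the wall that was not added gives
$$R(\lambda^k)\le\omega_k^2-h_k^2.\tag{3.2}$$
Acceptance is therefore the correct reply. Inequality (3.2) also shows that a long accepted step lands well below its tolerance.

**Lemma 3.2** *All $N$ replies are correct for the final set of walls. Every threshold, and the level of every accepted point, is at most $8N\sqrt{1+ND}$.*

*Proof* Each reply is correct when it is given. Consider a wall added at a later trial $k$. Accepted points have level at most $\bar\tau_k-1$, so their germs are unchanged. At a rejected point $\lambda^l$, either $s_l\le\bar\tau_k$ and $R$ is unchanged, or $s_l\ge\bar\tau_k+3$. In the latter case, $R_{\rm new}(\lambda^l)\le\omega_l^2$ would imply $R_{\rm old}(\lambda^l)\le\omega_l^2$ by Lemma 3.1(ii). Hence the point remains rejected.

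For the second claim, let $I_0=[0,1]$ and $I_l=[s_l-3-h_l,\,s_l+1]$ for $l\ge1$. We show by induction that $I_0,\dots,I_k$ cover $[0,\max\{\bar\tau_k,S_k\}]$. The interval $[0,S_{k-1}]$ is already covered. So is $[S_{k-1},S_{k-1}+1]$, because $S_{k-1}$ is a level. By the minimality of $\bar\tau_k$, each point of $[S_{k-1}+1,\bar\tau_k)$ lies in $(s_l-3,s_l)$ for some $l\le k$. Finally, $S_k>\bar\tau_k$ only in case (c), and then $[\bar\tau_k,S_k]\subseteq I_k$.

All thresholds and accepted levels are thus at most $1+4N+\sum_kh_k$. By (3.2) and $\omega_k\le Cr_{k-1}$,
$$r_k^2\le r_{k-1}^2+Dr_0^2-h_k^2$$
in case (c), and this inequality is trivial in the other cases. Summing, and using $r_0^2\le5N$, gives $\sum_kh_k^2\le5N(1+ND)$. Hence $\sum_kh_k\le\sqrt5\,N\sqrt{1+ND}$ by the Cauchy–Schwarz inequality, and the claim follows. □

We can now prove the main lower bound.

**Theorem 3.1** *Let $1\le C<\infty$ and let $N$ be an integer with $1\le N\le n(\kappa,C)/64$. For either type of coupling and every deterministic $C$-safeguarded method, there are an instance with $m=2N+1$ and $L/\mu=\kappa$, and a starting point, such that $r_N>r_0/2$. Moreover:*

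(i) *with coupling equalities, the undamped Newton iteration for $F(\lambda)=0$ reaches the solution from the same starting point in at most two steps;*

(ii) *with coupling inequalities, the solution satisfies the hypotheses of the local convergence theorem [4, Theorem 2.2].*

*Proof* Let $y=(1+\kappa D)^{1/3}\ge1$, so that $N\le\kappa/(64y)$. Then
$$1+ND\le1+\frac{y^3-1}{64y}\le y^2.$$
By Lemma 3.2, all thresholds and accepted levels are at most $8Ny\le\kappa/8\le1/(4\mu)$.

Let $J\le N$ be the final number of walls. At an accepted point, $v_J^TF(\lambda^k)=(K-J)(\mu s_k-1)$, and so
$$\|F(\lambda^k)\|^2\ge(K-J)(1-\mu s_k)^2\ge\tfrac{27}{16}N.$$
Since $r_0^2\le4N+\frac1{100}$, (2.2) gives $r_N>r_0/2$. Lemma 2.2 supplies the QP, with $v/\mu$ included among the given points.

All thresholds are positive, so the first Newton step leads to $v/\mu$, where $a_j^T\lambda=1/\mu>\tau_j$ for all $j\le J$. Also, $a_j^T\lambda^*=(1+\tau_j)/(1+\mu)>\tau_j$. Thus $F$ is given by the same affine map near $v/\mu$ and near $\lambda^*$, which proves (i).

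These strict inequalities, together with those for the appended walls, give strict complementarity in the subproblems. The second-order conditions hold because $Q_i\succ0$. The active constraint gradients are linearly independent because $x_1$ is unconstrained, $A_1=I$, and $U$ is nonsingular. This proves (ii). □

Lemma 2.1 and the inequality $n(\kappa,C)\ge(\kappa/C)^{2/3}$ yield the following.

**Corollary 3.1** *For any choice of its parameters, and in the worst case over instances with $L/\mu\le\kappa$ and starting points, SNM needs more than $\kappa/64$ evaluations to halve $\|\Phi\|$ with its merit function. With its filter it needs more than $(\gamma\kappa/2)^{2/3}/64$, whatever the dimension of the filter.*

### 3.2 Methods with a weak safeguard

For large $C$, the classical bound takes over. We include a proof because we need it for QPs and for the relative residual. The construction is Nesterov's chain [12], with flat regions to hide second derivatives as in [1, 17].

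**Theorem 3.2** *The first assertion of Theorem 3.1 also holds for $1\le N\le\sqrt\kappa/12$, even if every trial is accepted.*

*Proof* Fix a unit vector $u_0$. After trial $k$ is submitted, choose a unit vector $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and $\lambda^1,\dots,\lambda^k$. In (2.1), take $v=u_0$, $J=N$, all $\tau_j=1$, and
$$a_1=u_0/\sqrt N-u_1,\qquad a_j=u_{j-1}-u_j\quad(j\ge2).$$
Let $\mu=4/(\kappa-1)$ and $L=\mu+4$, so that $\mu N^2\le1/18$. For $j>k$ we have $a_j^T\lambda^k=0$, so the reply to trial $k$ involves only vectors that have already been chosen.

Suppose that a trial point $\lambda$ halves the residual. By (2.2) with $B=2$, we have $\|F(\lambda)\|\le0.55$. Put $y_j=u_j^T\lambda$, $t_j=(a_j^T\lambda-1)_+$, and $t=\max_jt_j$. Since $y_N=0$, each of $y_0/\sqrt N,y_1,\dots,y_N$ is at most $N(1+t)$. Summing the identities $u_i^TF=\mu y_i-t_i+t_{i+1}$ over $i=j,\dots,N$, with $t_{N+1}=0$, gives
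$$t\le\mu N^2(1+t)+0.55\sqrt N,\qquad\text{whence}\qquad1+t\le1.8\sqrt N.$$

The vector $u=u_0+(u_1+\dots+u_N)/\sqrt N$ has norm $\sqrt2$ and is orthogonal to every $a_j$. Therefore
$$u^TF=\mu u^T\lambda-1\le3.6\mu N^2-1\le-0.8.$$
This gives $\|F\|>0.56$, a contradiction. □

### 3.3 Randomized methods and scalar subproblems

The bound of order $(\kappa/C)^{2/3}$ does not depend on determinism or on large subproblems. It also survives if a rejected trial returns a fixed amount of data, such as a floating-point merit value.

**Theorem 3.3** *Let $m=\lfloor(\kappa/(16C))^{2/3}\rfloor$, let $\beta\ge0$, and let $1\le N\le m/(64+\beta)$. Consider a randomized $C$-safeguarded method that also receives, at each rejected trial, an arbitrary message of $\beta$ bits. There is an instance of (1.1) with $2m$ scalar subproblems, $m$ coupling equalities, and $L/\mu=\kappa$, on which the method, started at $0$, halves the residual within $N$ trials with probability at most $2^{-m}$.*

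*Proof* In (2.1), take $\mu=1/(\kappa-1)$, $v=\mathbf 1$, and the $m$ coordinate vectors as normals. The QP of Lemma 2.2 then splits into $2m$ scalar subproblems. Let $\Delta=C\sqrt m+2$ and $\tau_j=\xi_j\Delta$, where $\xi$ is uniformly distributed on $\{1,\dots,m\}^m$. Since $m\ge64$, we have $\mu\tau_j\le(2/\kappa)\,2Cm^{3/2}\le1/4$. By averaging, it suffices to bound the fraction of vectors $\xi$ on which a deterministic method succeeds.

At an accepted point, $\lambda_{[j]}<\tau_j+\Delta$ for all $j$, since otherwise $F_{[j]}\ge\Delta-1>Cr_0$. Say that an accepted point *finds* $j$ if $\lambda_{[j]}\ge\tau_j$. In that case $\xi_j=\lfloor\lambda_{[j]}/\Delta\rfloor$. If the point does not find $j$, then wall $j$ does not affect its germs, and $F_{[j]}\le-3/4$. Hence an accepted point with $\|F\|^2\le m/4$ finds at least $m/2$ indices.

A vector $\xi$ can be reconstructed from the following data:

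- the outcome of each trial, with the message if it was rejected;
- the set $\mathcal J$ of indices found, and the first trial that found each of them;
- the values $\xi_j$ for $j\notin\mathcal J$.

Indeed, the first two items allow one to replay the method, recovering each $\xi_j$ at the first trial whose germs depend on it. Success requires $|\mathcal J|\ge m/2$. The fraction of successful vectors is therefore at most
$$2^{(\beta+1)N}\,2^m\,(N/m)^{m/2}\le2^m\,2^m\,8^{-m}=2^{-m}.\qquad\square$$

## 4 An algorithm for solving equality-coupled QPs

We now prove the upper bound in (1.2). The method uses only values of $F$, and the analysis applies to any smooth, strongly convex $f$. By scaling, assume that $L=1$, $\mu\ge1/\kappa$, and $r_0=1$. Every trial uses the tolerance $Cr$, where $r$ is the current least accepted residual.

The aggregation of gradients below follows Wolfe [16] and Kiwiel [10]. The use of a decreasing weight to finish at a small gradient is in the spirit of Kim and Fessler [9].

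### 4.1 Step computation

For a point $y$, put $z(y)=y-F(y)$ and $\varphi(y)=f(y)-\frac12\|F(y)\|^2$. A convex function with a $1$-Lipschitz gradient satisfies [12, Theorem 2.1.5]
$$f(y')\ge f(y)+F(y)^T(y'-y)+\tfrac12\|F(y')-F(y)\|^2.$$
Rearranging this inequality, and adding it to its counterpart with $y$ and $y'$ exchanged, gives respectively
$$\varphi(y')\ge\varphi(y)+F(y)^T(z(y')-z(y)),\tag{4.1}$$
$$\|F(y')-F(y)\|^2\le(F(y')-F(y))^T(y'-y).\tag{4.2}$$
By (4.1), $\varphi\ge\min f$, while strong convexity gives $\varphi(\lambda^0)\le\min f+\kappa/2$. By (4.2), $\|F(z(y))\|\le\|F(y)\|$.

The method maintains an accepted point $y$, a vector $p$, and a number $e$ such that
$$\varphi(y')\ge\varphi(y)-e+p^T(z(y')-z(y))\quad\text{for all }y'.\tag{4.3}$$
Taking $y'=y$ shows that $e\ge0$. Initially, $(y,p,e)=(\lambda^0,F(\lambda^0),0)$.

The method also keeps the sum $\sigma$ of its past steplengths. Given a parameter $\bar T\in[4,2\kappa]$, define the weight and the potential
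$$T=T(\sigma):=\min\{\bar T,\ 4+\tfrac14(306\kappa-\sigma)_+\},\qquad W:=\frac eT+\frac12\|p\|^2.$$
Initially $W=1/2$.

For a steplength $t\in[1,\bar t\,]$, where $\bar t:=\sqrt T/2$, the trial point is $y^+=z(y)-(t-1)p$. If it is accepted, compute
$$G=F(y^+),\qquad\eta=p^T(p-G),\qquad d=\|G-p\|^2,\qquad E=e+t\eta-d.$$
The candidate update is
$$p^+=p+\alpha(G-p),\qquad e^+=(1-\alpha)E,\qquad\sigma^+=\sigma+t,\tag{4.4}$$
where $\alpha\in[0,1]$ minimizes $W^+:=e^+/T(\sigma^+)+\frac12\|p^+\|^2$. We call $\Gamma(t):=T(W-W^+)$ the *gain* of the trial.

**Lemma 4.1** *The update preserves (4.3), and $E\ge0$. Moreover:*

(i) $\Gamma\ge\frac12(t|\eta|+d)+tE/(4T)\ge0$;

(ii) $2W^+\le\|G\|^2$ *and* $\|G\|^2+d\le2W+4\Gamma$;

(iii) $tW\le\frac12(\varphi(y)-\varphi(y^+))+4\Gamma$.

*Proof* We have $z(y^+)-z(y)=-tp-(G-p)$. By (4.1),
$$\varphi(y^+)-\varphi(y)\le G^T(z(y^+)-z(y))=p^T(z(y^+)-z(y))+t\eta-d.\tag{4.5}$$
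Hence (4.3) holds for $(y^+,p,E)$, and so $E\ge0$. By (4.1) it also holds for $(y^+,G,0)$, and therefore for their convex combination (4.4).

(i) Let $u=t/T\le1/4$. We bound $W^+$ using $\alpha=3u/2$ if $\eta\ge0$, and $\alpha=u/2$ otherwise. Since $T(\sigma^+)\ge T(1-u/4)$ and $1-\alpha\le(1-u/4)^2$,
$$W^+\le\Big(1-\frac u4\Big)\frac ET+\frac12\|p\|^2-\alpha\eta+\frac{\alpha^2d}2=W-\frac{u|\eta|}2-\frac dT\Big(1-\frac{\alpha^2T}2\Big)-\frac{uE}{4T}.$$
The claim follows because $\alpha^2T\le9t^2/(4T)<1$.

(ii) The choice $\alpha=1$ gives the first inequality. The second follows from (i), the bound $\|p\|^2\le2W$, and the identity $\|G\|^2=\|p\|^2-2\eta+d$.

(iii) Since $p^T(z(y^+)-z(y))=-t\|p\|^2+\eta$, inequality (4.5) gives
$$\tfrac12t\|p\|^2\le\tfrac12(\varphi(y)-\varphi(y^+))+t|\eta|.$$
Also, $te/T\le tE/T+\frac14(t|\eta|+d)$. Add these inequalities and apply (i). □

### 4.2 Line search algorithm

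The search ends either at the full steplength or at a gain of at least $\delta:=D/18$.

**Algorithm A: Aggregated Gradient Method with a Residual Safeguard**

1. Set $(y,p,e,\sigma)=(\lambda^0,F(\lambda^0),0,0)$. Throughout, terminate as soon as $r\le1/2$.
2. Try $t=1$. If $\Gamma(1)\ge\delta$ or $\bar t=1$, go to Step 5.
3. Try $t=\bar t$. If it is accepted, go to Step 5. Otherwise, set $[t_-,t_+]=[1,\bar t\,]$.
4. Try $t=(t_-+t_+)/2$. If it is accepted with $\Gamma(t)\ge\delta$, go to Step 5. Otherwise, replace $t_-$ by $t$ if it was accepted, replace $t_+$ by $t$ if it was rejected, and repeat this step.
5. Using the last trial, replace $(y,p,e,\sigma)$ by $(y^+,p^+,e^+,\sigma^+)$. Go to Step 2.

**Lemma 4.2** *The trial in Step 2 is always accepted, and each iteration uses $O(\log\bar T)$ trials.*

*Proof* At Step 2, $y$ is the most recently accepted point, so $\|F(y)\|\le Cr$. The trial point is $z(y)$, whose residual is no larger.

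Next, we claim that $2W\le r^2+\delta/2$ whenever Step 4 is entered. The potential $W$ is nonincreasing by Lemma 4.1(i). By Lemma 4.1(ii), a trial that ends an iteration has $\|G\|^2\ge2W^+$. Any other accepted trial has $\Gamma<\delta$, so that $\|G\|^2\ge2W-2\Gamma/T\ge2W-\delta/2$. Since also $r_0^2=1\ge2W$, the claim follows.

Suppose that Step 4 is entered with $t_+-t_-\le1$. Let $G$ and $d$ refer to $t_-$, and let $G+w$ be the value of $F$ for $t_+$. By (4.2), $\|w\|^2\le-(t_+-t_-)p^Tw$, and so $p^Tw\le-\|w\|^2$. Therefore
$$\|G+w\|^2\le\|G\|^2+2(G-p)^Tw-\|w\|^2\le\|G\|^2+d\le2W+4\delta\le r^2+\frac D4\le C^2r^2,$$
where the last step uses $r>1/2$. Since $r$ never increases, this contradicts the rejection of $t_+$. The bracket thus has length greater than $1$ at each entry to Step 4, and the bisection ends after $O(\log\bar T)$ trials. □

**Theorem 4.1** *For every $1\le C<\infty$, there is a choice of $\bar T$, depending only on $\kappa$ and $C$, for which Algorithm A halves the residual of any instance of (1.1) with $L/\mu\le\kappa$ within*
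$$O\left(\sqrt\kappa+n(\kappa,C)\log^{1/3}(2+\kappa D)\right)$$
*trials.*

*Proof* The potential is nonnegative and nonincreasing, so the gains of the completed iterations sum to at most $\bar T/2$. Summing Lemma 4.1(iii) shows that, at the start of any iteration,
$$\sigma W\le\kappa/4+2\bar T\le17\kappa/4.$$
If an iteration starts with $\sigma\ge306\kappa$, then $W\le1/72$ and $T=4$, so that $\Gamma\le4W$. Its first trial then has $\|G\|^2\le18W\le1/4$ by Lemma 4.1(ii), and the algorithm terminates.

An iteration that ends with $t=\bar t$ uses at most two trials. While $T=\bar T$, there are $O(\kappa/\sqrt{\bar T})$ such iterations. Afterwards, each of them replaces $T$ by $\max\{4,T-\sqrt T/8\}$, which either reduces $\sqrt T$ by at least $1/16$ or brings $\sigma$ to at least $306\kappa$. So there are $O(\sqrt{\bar T})$ more.

Every other completed iteration has a gain of at least $\delta$. If $D>0$, there are at most $\bar T/(2\delta)=9\bar T/D$ of these.

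If $\kappa D\le8$, take $\bar T=4$. Then every iteration ends with $t=\bar t=1$, and there are $O(\kappa)=O(n(\kappa,C))$ trials. Otherwise, by Lemma 4.2, the number of trials is
$$O\left(\frac\kappa{\sqrt{\bar T}}+\sqrt{\bar T}+\frac{\bar T\log\bar T}{D}\right),$$
and the choice $\bar T=\min\{2\kappa,\ 4(\kappa D/\log(\kappa D))^{2/3}\}$ gives the result. □

Theorems 3.1, 3.2, and 4.1 together prove (1.2). Restarting Algorithm A after each halving reduces the residual by any factor $\epsilon\in(0,1)$ at $\lceil\log_2(1/\epsilon)\rceil$ times the cost.

## 5 Conclusion

For strictly convex, equality-coupled QPs with strongly concave duals, we have determined the worst-case cost of halving the residual under a safeguard, up to the cube root of a logarithm. The deterministic lower bounds extend to the Fischer–Burmeister formulation of [4], on instances that satisfy the hypotheses of its local convergence theorem. In that setting, no deterministic change to the directions or steplengths can improve on order $\kappa$ while the merit test is kept and rejected points are discarded. With a filter of fixed margin, the corresponding limit is order $\kappa^{2/3}$. We do not claim that SNM itself attains either order.

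Three questions remain open: whether the logarithmic factor in (1.2) is needed, whether the bound $\Omega(\kappa)$ for $C=1$ holds for randomized methods, and whether Theorem 4.1 extends to coupling inequalities.

## Appendix: The Fischer–Burmeister residual at large multipliers

The proof below uses the inequality $(2-\sqrt2)|\min\{a,b\}|\le|\phi(a,b)|$ of Tseng [14] and the error bound argument of Pang [13].

**Lemma A.1** *Given $\mu$, $L$, $v$, and $B$, there is a $\Lambda>\|v\|/\mu$ such that (2.2) holds with $R(\lambda)=\sum_j\phi(\Lambda+\lambda_{[j]},F_{[j]}(\lambda))^2$ for every $\mu$-strongly monotone, $L$-Lipschitz map $F$ with $F(0)=-v$.*

*Proof* The zero $\lambda^*$ of $F$ satisfies $\|\lambda^*\|\le\|v\|/\mu$, so $\Lambda\mathbf 1+\lambda^*\ge0$. If $\|F(\lambda)\|^2\le B$, then $\|\lambda-\lambda^*\|\le\sqrt B/\mu$.

Suppose instead that $R(\lambda)\le B$. The componentwise minimum $\rho=\min\{\Lambda\mathbf 1+\lambda,F(\lambda)\}$ then satisfies $\|\rho\|\le2\sqrt B$. The vectors $F(\lambda)-\rho$ and $\Lambda\mathbf 1+\lambda-\rho$ are nonnegative and orthogonal, so $(F(\lambda)-\rho)^T(\lambda-\rho-\lambda^*)\le0$. Hence
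$$\mu\|\lambda-\lambda^*\|^2\le F(\lambda)^T(\lambda-\lambda^*)\le(1+L)\|\rho\|\,\|\lambda-\lambda^*\|.$$

In both cases, $\lambda$ and $F(\lambda)$ are bounded in terms of $\mu$, $L$, $\|v\|$, and $B$ alone. Since $0\le\phi(a,b)+b\le b^2/(2a)$ for $a>0$, the difference $R(\lambda)-\|F(\lambda)\|^2$ tends to zero uniformly over these points as $\Lambda\to\infty$. □

## References

1. Arjevani, Y., Shamir, O.: Oracle complexity of second-order methods for finite-sum problems. In: International Conference on Machine Learning (2017)
2. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K.: Acceleration with a ball optimization oracle. In: Advances in Neural Information Processing Systems (2020)
3. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180 (2017)
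4. Curtis, F.E., Raghunathan, A.U.: Solving nearly-separable quadratic optimization problems as nonsmooth equations. Comput. Optim. Appl. **67**, 317–360 (2017)
5. Dussault, J.-P., Frappier, M., Gilbert, J.Ch.: A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. EURO J. Comput. Optim. **7** (2019)
6. Frasch, J.V., Sager, S., Diehl, M.: A parallel quadratic programming method for dynamic optimization problems. Math. Program. Comput. **7**, 289–329 (2015)
7. Gould, N.I.M., Leyffer, S., Toint, Ph.L.: A multidimensional filter algorithm for nonlinear equations and nonlinear least squares. SIAM J. Optim. **15**, 17–38 (2004)
8. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
9. Kim, D., Fessler, J.A.: Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl. **188**, 192–219 (2021)
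10. Kiwiel, K.C.: An aggregate subgradient method for nonsmooth convex minimization. Math. Program. **27**, 320–341 (1983)
11. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
13. Pang, J.-S.: A posteriori error bounds for the linearly-constrained variational inequality problem. Math. Oper. Res. **12**, 474–484 (1987)
14. Tseng, P.: Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17–37 (1996)
15. Vernimmen, P., Glineur, F.: Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710 (2026)
16. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Stud. **3**, 145–173 (1975)
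17. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems (2016)
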